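\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{{\mathbb{R}}}

\title{A short proof that skewness and kurtosis are\\
locally best invariant tests of normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Takemura, Matsui and Kuriki determined the locally best invariant (LBI)
test of normality against a one-parameter family of alternatives. For
cubic and even quartic scores it reduces to the sample skewness and
kurtosis. We give a short proof of their theorem, including uniqueness,
by applying the product rule directly to the power function. The
distribution of the maximal invariant under the alternative is never
needed. The proof uses only differentiability in $L^1$ of the density of
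one observation. It therefore also covers the $t$ family, the gamma
family and the stable family, none of which satisfies the original
regularity condition.
\end{abstract}

\section{Introduction}

E.~S.~Pearson (1935) suggested that the moment coefficients of the sample
should be the best criteria for detecting ``small departures from
normality.'' Takemura, Matsui and Kuriki (2006), referred to below as
TMK, gave this an exact form for every sample size $n\ge 3$. Their main
theorem (Theorem~1 of TMK) identifies the unique LBI test of normality as
an integral of the score function over location and scale. The aim of the
present paper is to give a simpler proof of that theorem.

The work of TMK belongs to a line which includes Ferguson (1961) on
outliers and Uthoff (1970, 1973) on particular alternatives. Its starting
point is an integral formula for the likelihood ratio of the maximal
invariant; see Section II.2.2 of H\'ajek and \v{S}id\'ak (1967) and, for
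general groups, Wijsman (1967). TMK expand the product of $n$ densities in
this formula into $2^n$ terms, bound the terms of higher order, pass to the
limit under the integral, and then appeal to the theory of locally most
powerful tests. To control the remainder they assume that a certain
envelope has a finite $n$-th moment. For the stable family this fails, and
they supply a second and much longer proof, based on tail estimates for
the derivatives of stable densities. We know of no later simplification of
either proof. A related large-sample optimality property of the skewness
is given by Cassart, Hallin and Paindaveine (2011).

Our proof needs neither the likelihood ratio formula nor the remainder
bound. The power of a test is a bounded multilinear function of the $n$
marginal densities, so its slope is given by the product rule. This slope
is an expectation under the normal distribution, where the standardized
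sample is independent of the sample mean and variance. Integrating out
these two statistics produces the test statistic of TMK.

The tools are classical. The telescoping identity behind the product rule
is used for locally most powerful rank tests in Section II.4.8 of H\'ajek
and \v{S}id\'ak (1967), and our argument is the location-scale counterpart
of that one. For $L^1$-differentiability as a basis for locally best tests
see Witting (1985). That the score of a statistic is the conditional
expectation of the full score is also well known; see Pitman (1979),
Le~Cam and Yang (1988), Ay et al.\ (2018) and the historical remarks in
Pollard (2011). What we add is the observation that this route applies
under the hypothesis of TMK and in the stable case alike. No result of
these works is used without proof.

The paper is arranged as follows. Section~\ref{sec:lbi} states the main
theorem and deduces the optimality of the skewness and the kurtosis.
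Section~\ref{sec:examples} checks the regularity condition for the $t$ and
gamma families, and Section~\ref{sec:stable} treats the stable family. The
proofs are in Appendix~\ref{app}. The proof of the main theorem,
Appendix~\ref{app:main}, can be read directly after its statement.

\section{The locally best invariant test of normality}
\label{sec:lbi}

Let $f(x;\theta)$, $\theta\ge0$, be probability densities on $\R$ such that
$f(x;0)$ is the standard normal density $\phi(x)$. We observe
$x_1,\dots,x_n$, $n\ge3$, independently from $b^{-1}f((x-a)/b;\theta)$,
where $a\in\R$ and $b>0$ are unknown, and consider
\[
H_0:\theta=0\quad\text{vs.}\quad H_1:\theta>0 .
\]
A test is a measurable function $\psi:\R^n\to[0,1]$. It is invariant if it
is unchanged when every $x_i$ is replaced by $a+bx_i$, for any $a\in\R$ and
$b>0$. Put
\[
\bar x=\frac1n\sum_{i=1}^n x_i,\qquad
s^2=\frac1n\sum_{i=1}^n(x_i-\bar x)^2,\qquad
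z_i=\frac{x_i-\bar x}{s},
\]
and $z=(z_1,\dots,z_n)$. Then $x_i=\bar x+sz_i$, $\sum z_i=0$ and
$\sum z_i^2=n$.

An invariant test satisfies $\psi(x_1,\dots,x_n)=\psi(z)$, and its power
does not depend on $(a,b)$. We therefore take $(a,b)=(0,1)$, write
$P_\theta$ and $E_\theta$ for the corresponding probability and
expectation, and denote the power by $p_\psi(\theta)=E_\theta[\psi]$. An
invariant test is LBI if it maximizes the right derivative $p_\psi'(0)$
among the invariant tests of the same size.

We use one fact from normal sampling theory:
\begin{equation}
\label{eq:normal}
\begin{gathered}
\text{under $P_0$, $(\bar x,s)$ is independent of $z$ and has density}\\
C_n\,w(a,b),\qquad w(a,b)=e^{-n(a^2+b^2)/2}\,b^{n-2}\quad(b>0),
\end{gathered}
\end{equation}
where $C_n>0$ is a constant. Indeed, the vector $(x_i-\bar x)_{i\le n}$ is
standard normal in the hyperplane orthogonal to $(1,\dots,1)$ and is
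independent of $\sqrt n\,\bar x\sim N(0,1)$. By rotational symmetry its
length $\sqrt n\,s\sim\chi_{n-1}$ is independent of its direction
$z/\sqrt n$.

Let $l(x)=\partial_\theta f(x;0)/\phi(x)$ be the score at the normal
distribution. Formal differentiation gives
$p_\psi'(0)=E_0[\psi(z)\sum_i l(\bar x+sz_i)]$. In view of
(\ref{eq:normal}), this suggests the rejection region
\begin{equation}
\label{eq:T}
T(z)=\int_0^\infty\!\!\int_{-\infty}^\infty
\sum_{i=1}^n l(a+bz_i)\,w(a,b)\,da\,db>k,
\end{equation}
which is the region (6) of TMK. Their hypothesis is the following.

\begin{assumption}
\label{ass:TMK}
For each $x$, $\log f(x;\theta)$ is continuously differentiable in
$\theta\ge0$. For some $\epsilon>0$ the function
\[
g(a,b)=\sup_{|u|\le\sqrt n,\ 0\le\theta\le\epsilon}
\frac{|\partial_\theta f(a+bu;\theta)|}{\phi(a+bu)}
\]
satisfies $\int_0^\infty\!\int_{-\infty}^\infty
g(a,b)^n\,w(a,b)\,da\,db<\infty$.
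\end{assumption}

We shall see that it implies the next condition, which does not involve
$n$ and is all that the proof uses.

\begin{assumption}
\label{ass:L1}
As $\theta\downarrow0$, the quotient
$h_\theta=(f(\cdot\,;\theta)-\phi)/\theta$ converges in $L^1(\R)$. The score
$l$ is defined by writing the limit as $l\phi$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:TMK}, or more generally
Assumption~\ref{ass:L1}, holds. Let $\psi^*$ be the test with rejection
region (\ref{eq:T}), and let $\psi$ be any invariant test of the same size.
\begin{itemize}
\item[\rm(i)] Both power functions have right derivatives at $0$, and
$p_\psi'(0)\le p_{\psi^*}'(0)$. Thus $\psi^*$ is LBI.
\item[\rm(ii)] If $P_0(T(z)=k)=0$, then $\psi^*$ is the unique LBI test of
its size. More precisely, unless $\psi=\psi^*$ almost everywhere, we have
$p_\psi'(0)<p_{\psi^*}'(0)$, and hence
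$p_\psi(\theta)<p_{\psi^*}(\theta)$ for all sufficiently small $\theta>0$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. Part (ii) under
Assumption~\ref{ass:TMK} is Theorem~1 of TMK. Invariant tests of smaller
size need no separate treatment: by continuity at $0$, their power is below
that of $\psi^*$ for small $\theta$.

Now let $l(x)=c_4x^4+c_3x^3+c_2x^2+c_1x+c_0$, and write
$\tilde m_j=n^{-1}\sum_i z_i^j$, so that $\tilde m_3$ is the sample
skewness and $\tilde m_4$ the sample kurtosis. Expand $l(a+bz_i)$ in powers
of $z_i$. The powers up to the second sum to constants, and the term
$4c_4ab^3z_i^3$ integrates to zero because $w$ is even in $a$. Hence
\[
C_nT(z)=nc_4E_0[s^4]\,\tilde m_4+nc_3E_0[s^3]\,\tilde m_3+\text{const},
\]
and we recover Corollary~1 of TMK.

\begin{corollary}
\label{cor}
Suppose that Assumption~\ref{ass:TMK} or Assumption~\ref{ass:L1} holds. If
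$l$ is a cubic polynomial, the LBI test is based on the sample skewness. If
$l$ is an even quartic polynomial, it is based on the sample kurtosis. It
rejects for large values when the leading coefficient of $l$ is positive,
and for small values when it is negative.
\end{corollary}

The statement on the kurtosis is of interest only for $n\ge4$, since
$\tilde m_4$ is identically $3/2$ when $n=3$.

Assumption~\ref{ass:L1} is considerably weaker than
Assumption~\ref{ass:TMK}. Under the latter, the bound (\ref{eq:dom}) below
shows that $f(x_1;\theta)/\phi(x_1)$ has a finite $n$-th moment under $P_0$
for $\theta\le\epsilon$. Since $n\ge3$, H\"older's inequality then gives
$E_\theta[\exp(x_1^2/4)]<\infty$. This excludes all three families
considered in the next two sections.

\section{The $t$ family and the gamma family}
\label{sec:examples}

TMK discuss normal mixtures and infinitely divisible families by expanding
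their densities. Here we verify Assumption~\ref{ass:L1} for a leading
example of each kind.

\subsection{The $t$ family}

The $t$ density with $1/\theta$ degrees of freedom is proportional to
\[
v(x;\theta)=(1+\theta x^2)^{-(1+\theta)/(2\theta)}
=\exp\Big(-\frac12\int_0^{x^2}\frac{1+\theta}{1+\theta y}\,dy\Big),
\]
and the last expression gives the normal density at $\theta=0$, up to its
constant. For $0\le\theta\le1/6$ we have $v\le(1+x^2/6)^{-3}$ and
\[
\partial_\theta\log v=\frac12\int_0^{x^2}\frac{y-1}{(1+\theta y)^2}\,dy,
\qquad
|\partial_\theta\log v|\le\frac{x^4}{4}+\frac{x^2}{2}.
\]
So $\partial_\theta v$ has an integrable majorant, and by dominated
convergence $v$ is differentiable in $L^1$ at $\theta=0$. The same is then
true of $f=v/\!\int v\,dx$, with $l(x)=(x^4-2x^2-1)/4$. By
Corollary~\ref{cor}, the LBI test rejects for large sample kurtosis.

\subsection{The gamma family}

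For infinitely divisible families it is easier to work with characteristic
functions. In the following lemma subscripts denote partial derivatives.
The proof is in Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem}
Let $q(x;\theta)$, $0\le\theta\le\epsilon$, be densities with
characteristic functions $\Phi(t;\theta)=\exp L(t;\theta)$. Suppose that
$L$, $L_t$, $L_\theta$ and $L_{t\theta}$ are continuous on
$\R\times[0,\epsilon]$ and that, for some constant $M$,
\[
|L_t|+|L_\theta|+|L_{t\theta}|\le M(1+|t|)^3,\qquad
|\Phi|\le M(1+|t|)^{-7}.
\]
Then, as $\theta\downarrow0$, $(q(\cdot\,;\theta)-q(\cdot\,;0))/\theta$
converges in $L^1(\R)$ to
\[
\dot q(x)=\frac1{2\pi}\int_{-\infty}^\infty
e^{-itx}L_\theta(t;0)\,\Phi(t;0)\,dt .
\]
\end{lemma}

Consider the gamma distribution with shape parameter $\theta^{-2}$,
standardized to have mean $0$ and variance $1$. Its characteristic function
is $e^{-it/\theta}(1-i\theta t)^{-1/\theta^2}$, so that
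\[
L(t;\theta)=-\int_0^t\frac{u}{1-i\theta u}\,du,
\]
and this formula gives $N(0,1)$ at $\theta=0$. Since $|1-i\theta u|\ge1$,
we have $|L_t|\le|t|$, $|L_{t\theta}|\le t^2$ and $|L_\theta|\le|t|^3/3$.
For $\theta\le1/3$,
\[
|\Phi(t;\theta)|=\exp\Big(-\int_0^{|t|}\frac{u\,du}{1+\theta^2u^2}\Big)
\le(1+t^2/9)^{-9/2}.
\]
Lemma~\ref{lem} applies with $L_\theta(t;0)=(it)^3/3$ and gives
Assumption~\ref{ass:L1} with $l(x)=(x^3-3x)/3$. The LBI test rejects for
large sample skewness.

\section{Testing against stable alternatives}
\label{sec:stable}

Fix $\beta\in[-1,1]$. Let $q(x;\theta)$ be the stable density with exponent
$\alpha=2-\theta$ and skewness parameter $\beta$, in the parametrization
(18) of TMK. The logarithm of its characteristic function is
\begin{equation}
\label{eq:stable}
L(t;\theta)=-|t|^{2-\theta}
+i\beta\tan\Big(\frac{\pi\theta}{2}\Big)\big(t-t|t|^{1-\theta}\big).
\end{equation}
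As $q(\cdot\,;0)$ is the density of $N(0,2)$, we put
$f(x;\theta)=\sqrt2\,q(\sqrt2\,x;\theta)$, which generates the same
location-scale family. The Fisher information is infinite at $\alpha=2$
(see Section~4 of TMK), but Theorem~\ref{thm:main} does not require a
square integrable score.

\begin{theorem}
\label{thm:stable}
The stable family satisfies Assumption~\ref{ass:L1} with
$l(x)=\dot q(\sqrt2\,x)/q(\sqrt2\,x;0)$, where
\[
\dot q(y)=\frac1\pi\int_0^\infty
\Big\{t^2\log t\,\cos(ty)+\frac{\pi\beta}{2}(t-t^2)\sin(ty)\Big\}
e^{-t^2}dt .
\]
Hence (\ref{eq:T}) is an LBI test of $\alpha=2$ against $\alpha<2$. It is
unique if $P_0(T(z)=k)=0$.
\end{theorem}

The proof is given in Appendix~\ref{app:stable}. This recovers Theorem~2 of
TMK. The function displayed in their equation (19) is $\dot q$, and the
score is obtained on dividing it by the null density.

\appendix
\section{Proofs}
\label{app}

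\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\emph{Assumption~\ref{ass:TMK} implies Assumption~\ref{ass:L1}.}
Since $x_1=\bar x+sz_1$ and $|z_1|\le\sqrt n$, the mean value theorem gives
\begin{equation}
\label{eq:dom}
|h_\theta(x_1)|/\phi(x_1)\le g(\bar x,s),\qquad 0<\theta\le\epsilon .
\end{equation}
By (\ref{eq:normal}), Assumption~\ref{ass:TMK} says that
$E_0[g(\bar x,s)^n]<\infty$, so the right-hand side is $P_0$-integrable. As
$h_\theta/\phi\to l$ pointwise, dominated convergence gives
\[
\|h_\theta-l\phi\|_1=E_0\big|h_\theta(x_1)/\phi(x_1)-l(x_1)\big|\to0 .
\]

\medskip\noindent
\emph{The slope of the power.}
Let $\psi$ be an invariant test. The $n$-linear form
\[
\Lambda(u_1,\dots,u_n)=\int_{\R^n}\psi(x_1,\dots,x_n)
\prod_{i=1}^n u_i(x_i)\,dx_1\cdots dx_n
\]
is continuous on $L^1(\R)^n$, because $|\Lambda|\le\prod_i\|u_i\|_1$. Write
$f_\theta=f(\cdot\,;\theta)=\phi+\theta h_\theta$, so that
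$p_\psi(\theta)=\Lambda(f_\theta,\dots,f_\theta)$. Replacing $\phi$ by
$f_\theta$ in one argument at a time, we get
\[
\frac{p_\psi(\theta)-p_\psi(0)}{\theta}
=\sum_{i=1}^n\Lambda(\underbrace{f_\theta,\dots,f_\theta}_{i-1},
h_\theta,\phi,\dots,\phi).
\]
Let $\theta\downarrow0$. Since $h_\theta\to l\phi$ and $f_\theta\to\phi$ in
$L^1$,
\begin{equation}
\label{eq:slope}
p_\psi'(0)=E_0\Big[\psi(z)\sum_{i=1}^n l(\bar x+sz_i)\Big]
=C_n\,E_0[\psi(z)T(z)].
\end{equation}
The second equality follows from (\ref{eq:normal}) and Fubini's theorem,
which applies because $E_0|l(x_i)|=\|l\phi\|_1<\infty$. Fubini's theorem
also shows that $T(z)$ is defined almost surely and is $P_0$-integrable.

\medskip\noindent
\emph{The Neyman--Pearson comparison.}
If $E_0[\psi]=E_0[\psi^*]$, then (\ref{eq:slope}) gives
\[
p_{\psi^*}'(0)-p_\psi'(0)=C_n\,E_0[(\psi^*-\psi)(T-k)]
=C_n\,E_0\big[\,|\psi^*-\psi|\,|T-k|\,\big]\ge0,
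\]
since $\psi^*=1$ where $T>k$ and $\psi^*=0$ elsewhere. This proves (i). If
$P_0(T=k)=0$, equality forces $\psi=\psi^*$ with $P_0$-probability one,
that is, Lebesgue almost everywhere. This proves (ii). \hfill$\Box$

\subsection{Proof of Lemma \ref{lem}}
\label{app:lemma}

The functions $\Phi_\theta=L_\theta\Phi$ and
$\Phi_{t\theta}=(L_{t\theta}+L_tL_\theta)\Phi$ are continuous and are
bounded in modulus by $M'/(1+|t|)$ for some constant $M'$. Therefore
\[
D(t)=\frac{\Phi(t;\theta)-\Phi(t;0)}{\theta}-\Phi_\theta(t;0)
\]
and its derivative $D'(t)$ are bounded in modulus by $2M'/(1+|t|)$ and tend
to zero pointwise as $\theta\downarrow0$. By dominated convergence both tend
to zero in $L^2$. The inverse Fourier transform of $D$ is
$r=(q(\cdot\,;\theta)-q(\cdot\,;0))/\theta-\dot q$. As in the usual proof of
the Carlson--Beurling inequality, the Cauchy--Schwarz inequality and
Plancherel's theorem give
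\[
\|r\|_1^2\le\pi\int_{-\infty}^\infty(1+x^2)|r(x)|^2dx
=\frac12\int_{-\infty}^\infty\big(|D(t)|^2+|D'(t)|^2\big)dt\to0 .
\]
This is the assertion. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:stable}}
\label{app:stable}

Let $0\le\theta\le1/2$. By (\ref{eq:stable}), each of $L$, $L_t$,
$L_\theta$ and $L_{t\theta}$ is a linear combination, with coefficients
continuous in $\theta$, of $1$, $t$ and the functions
\[
(\operatorname{sgn}t)^{\nu}\,|t|^{j-\theta}(\log|t|)^m,\qquad
j\in\{1,2\},\quad \nu,m\in\{0,1\},
\]
which are taken to be $0$ at $t=0$. Since $1/2\le j-\theta\le2$, these are
jointly continuous in $(t,\theta)$ and bounded by a constant multiple of
$(1+|t|)^3$. Moreover $|\Phi(t;\theta)|=\exp(-|t|^{2-\theta})\le e^{1-|t|}$.
Thus Lemma~\ref{lem} applies, with
\[
L_\theta(t;0)=t^2\log|t|+\frac{i\pi\beta}{2}\,(t-t|t|),\qquad
\Phi(t;0)=e^{-t^2}.
\]
Separating the even and odd parts gives the stated formula for $\dot q$.
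Convergence in $L^1$ is preserved by the change of scale from $q$ to $f$,
so Assumption~\ref{ass:L1} holds and Theorem~\ref{thm:main} applies.
\hfill$\Box$

\end{document}
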